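# Tight Bounds on the Sample Complexity of Derandomizing Policies in Average-reward MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples from a generative model are needed to turn a randomized stationary policy of an unknown average-reward Markov decision process (MDP) into a deterministic one. Suppose every deterministic policy mixes within $t_{\rm mix}$ steps. Then $O(t_{\rm mix}\log(1/\epsilon))$ oblivious samples per state suffice to draw a deterministic policy whose expected value is within $\epsilon$ of the original, for all reward vectors simultaneously. This is optimal up to a constant factor. With dynamic samples the error can be made zero at an expected cost of $O(|\mathcal S|t_{\rm mix})$ samples. This is also optimal, even for the easier task of preserving near-optimality for one known reward up to a constant factor.

## 1 Introduction

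This paper studies the problem of removing the randomness from a policy when the MDP is accessible only through a generative model. Primal-dual, policy gradient and entropy-regularized methods return randomized policies. Jin and Sidford [JS21] identify this, together with the use of dynamic samples, as a limitation of the earlier solvers [W17, JS20] for average-reward MDPs (AMDPs). They remove both limitations by designing a different solver. We ask instead what it costs to repair the output:

*Given a randomized policy, how many samples does it take to find a deterministic policy that is as good?*

When the model is known, the stationary state-action distribution of a randomized policy can be written as a mixture of those of deterministic policies [D70]. The weights of the mixture depend on the transitions. An action that tends to bring the agent back to the same state is used much more often once it is no longer resampled at every visit. Consequently, drawing one action per state from the policy can lose a constant amount of reward. Estimating the weights, estimating action values, and solving the MDP again all lead to sample bounds that grow as $\epsilon^{-2}$.

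We show that no accurate estimate is needed. The optimal dependence on the accuracy is $\log(1/\epsilon)$ for oblivious samples, and it disappears for dynamic samples. Neither bound depends on the number of actions.

### 1.1 Problem Setup

An MDP has a finite state space $\mathcal S$, finite action sets $\mathcal A_s$, transition distributions $\mathbf p_{s,a}$, and rewards $r_{s,a}\in[0,1]$. The number of state-action pairs is $\mathrm{A_{tot}}$. A query $(s,a)$ to the generative model returns an independent sample from $\mathbf p_{s,a}$.

All policies are stationary. We write $\pi$ for a randomized policy, $\sigma$ for a deterministic one, and $\mathbf P^\pi,\mathbf r^\pi$ for the induced transition matrix and reward vector. We use the mixing condition of [JS21], which concerns deterministic policies only.

**Assumption 1.** An integer $t_{\rm mix}\ge1$ is known such that every deterministic $\sigma$ has a stationary distribution $\nu^\sigma$ with $\|(\mathbf P^\sigma)^{t_{\rm mix}}(s,\cdot)-\nu^\sigma\|_1\le 1/2$ for all $s$.

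By Lemma 1 below, each randomized $\pi$ then has a unique stationary distribution $\nu^\pi$. Its *occupancy measure* is $\mu^\pi(s,a)=\nu^\pi(s)\pi(a|s)$ and its average reward is $V^\pi=\langle\mu^\pi,\mathbf r\rangle$. It is *$\epsilon$-optimal* if $V^\pi\ge V^\star-\epsilon$, where $V^\star$ is the optimal average reward.

**Definition.** A randomly drawn deterministic policy $\sigma$ is an *$\epsilon$-splitting* of $\pi$ if
$$|\mathbb E V^\sigma-V^\pi|\le\epsilon\quad\text{for every reward vector with entries in }[0,1].$$
Equivalently, $\mathbb E\mu^\sigma$ and $\mu^\pi$ are within total variation distance $\epsilon$. The splitting is *exact* if $\epsilon=0$.

The expectation is over the samples and the algorithm's coins. It cannot be dropped, since $\mu^\pi$ may be far from every $\mu^\sigma$.

An algorithm uses *$n$ oblivious samples per state* if it selects $n$ actions at each state before seeing any answer, and queries each selection once. Our algorithm selects them independently from $\pi(\cdot|s)$. Samples are *dynamic* if queries may depend on earlier answers.

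### 1.2 Results

Our main result is a pair of matching bounds for oblivious samples.

**Theorem 1.** *Under Assumption 1, for every $\pi$ and $\epsilon\in(0,1/2]$, an $\epsilon$-splitting of $\pi$ can be computed from $O(t_{\rm mix}\log(1/\epsilon))$ oblivious samples per state.*

**Theorem 2.** *There are constants $c,\epsilon_0>0$ such that the following holds for $t_{\rm mix}\ge4$ and $0<\epsilon\le\epsilon_0$. Fix at least two states, with two actions each, and fix a state $s$. Suppose an algorithm outputs an $\epsilon$-splitting of the uniform policy on every such MDP satisfying Assumption 1, and never makes more than $n$ queries at $s$. Then $n\ge c\,t_{\rm mix}\log(1/\epsilon)$.*

The constant in Theorem 1 is absolute, with no hidden logarithm of $|\mathcal S|$ or $t_{\rm mix}$. If $\pi$ is $\epsilon$-optimal, then the output is $2\epsilon$-optimal in expectation, and hence $6\epsilon$-optimal with probability at least $2/3$. Thus any solver with randomized output can be given deterministic output at an additive cost of $O(|\mathcal S|t_{\rm mix}\log(1/\epsilon))$. In comparison, solving the AMDP takes $\widetilde\Theta(\mathrm{A_{tot}}t_{\rm mix}/\epsilon^2)$ samples.

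Dynamic samples can remove either the error or the need to process every state.

**Theorem 3.** *Under Assumption 1, the following hold for every $\pi$.*

*(a) An exact splitting can be computed from at most $48|\mathcal S|t_{\rm mix}$ dynamic samples in expectation.*

*(b) Let $\epsilon\in(0,1/2]$. Adaptively chosen requests for $\sigma(s)$ can be answered with $O(t_{\rm mix}\log(i/\epsilon))$ expected samples for the $i$-th distinct state requested. The whole sequence of answers is within total variation distance $\epsilon$ of the answers of an exact splitting.*

**Theorem 4.** *Let $C\ge2$, $L=\lceil\log_2(32C)\rceil$, $0<\epsilon\le1/(64C)$, $t_{\rm mix}\ge32L^2$ and $|\mathcal S|\ge L+3$. Suppose an algorithm, given the rewards and an $\epsilon$-optimal policy of any MDP satisfying Assumption 1, outputs a $C\epsilon$-optimal deterministic policy with probability at least $2/3$. Then on some instance it uses at least $|\mathcal S|t_{\rm mix}/(160L^2)$ dynamic samples in expectation.*

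Taking $C=3$ and using Markov's inequality shows that Theorem 3(a) is optimal up to a constant. Taking $C=1/(64\epsilon)$ shows that no rule without samples can guarantee even a $1/64$-optimal output from an $e^{-\Theta(\sqrt{t_{\rm mix}})}$-optimal input.

### 1.3 Approach

We start from an identity. Draw a random spanning tree of the chain $\mathbf P^\pi$, with a random root, and label each arc by the action that produced it. The labels form an exact splitting of $\pi$ (Lemma 4). Theorem 3(a) follows quickly from this identity and Wilson's cycle-popping algorithm [W96].

The main work is to respect a fixed budget at every state. There are two obstacles.

- If the root is rarely visited, cycle popping takes far more than $t_{\rm mix}$ samples at frequently visited states. Discounting as in [JS21] only reduces this to order $t_{\rm mix}/\epsilon$. We instead root the tree at a state of nearly maximal stationary mass, and then move the root along one unfinished excursion, which restores the correct law.
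- With a budget independent of $|\mathcal S|$, some states will run out of samples. We show that, conditionally on the set of such states, the tree has exactly the right law for a modified MDP. The splitting identity in that MDP then bounds the effect of the modification.

For Theorem 2, the probability of an output is a polynomial in an unknown transition probability. It must approximate a rational function with a pole at distance $O(1/t_{\rm mix})$ from the origin. For Theorem 4, we hide a useful action at each state. The uniform policy benefits from these actions without knowing them, while a deterministic policy has to find them.

### 1.4 Previous Work

To our knowledge, the sample complexity of splitting has not been studied. Table 1 compares the available ways to match a given policy by a deterministic one.

| Method | Total samples | Guarantee |
|---|---|---|
| Decomposition with a known model [D70] | needs the exact transitions | exact, all rewards |
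| Solving the AMDP [JS21] | $\widetilde O(\mathrm{A_{tot}}t_{\rm mix}\epsilon^{-3})$ | loss $\epsilon$, one reward |
| Solving the AMDP [WBG24, ZC24] | $\widetilde O(\mathrm{A_{tot}}t_{\rm mix}\epsilon^{-2})$ | loss $\epsilon$, one reward |
| **Oblivious** (Theorems 1, 2) | $\Theta(\lvert\mathcal S\rvert t_{\rm mix}\log(1/\epsilon))$ | error $\epsilon$, all rewards |
| **Dynamic** (Theorems 3, 4) | $\Theta(\lvert\mathcal S\rvert t_{\rm mix})$ expected | exact, all rewards |

*Table 1. The solvers do not need an input policy. The other rows preserve the value of the input policy in expectation.*

**Splitting policies.** The existence of splittings is classical [D70]. Feinberg and Rothblum [FR12] compute them for known total-reward MDPs. Ortner [O06] gives formulas for stationary distributions of randomized policies in terms of those of deterministic ones. Combinatorial Bernoulli factories [NPS21] use coin flips to round a point of a known polytope to a vertex without bias, and also use arborescences. In our problem the polytope itself is unknown.

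**Random trees.** We use the tree-valued chain of Anantharam and Tsoucas [AT89] and Wilson's cycle popping [W96, PW98]. The device of adding a sink and accepting only trees with one arc into it is also Wilson's. Hu, Lyons and Tang [HLT19] study last-exit trees, which are related to our procedure in Theorem 3(b). Zahavy et al. [ZCKM19] apply exact sampling to policy evaluation in AMDPs.

**Other ingredients.** Up to its constant, Lemma 1 follows from bounds on deviation matrices in [ZC26, Lemmas 4.4 and A.1]; we give a direct proof. Our hard instances use restarts to enforce mixing, as in [JS21]. Extending an output probability to complex parameters is an idea from the Bernoulli factory literature [NP05].

### 1.5 Notation

In proofs we write $t=t_{\rm mix}$. Let ${\rm sp}(h)=\max h-\min h$, and let $d_{\rm TV}$ be total variation distance. For a chain $(X_j)$, let $N_s(k)$ count the visits to $s$ at times $0,\dots,k-1$. Let $T_U\ge0$ be the hitting time of a state or set $U$, and $T_x^+\ge1$ the return time to $x$. Logarithms without a base are natural.

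## 2 Upper Bound

This section proves Theorem 1. We collect consequences of mixing (Lemmas 1–3), relate splittings to trees (Lemmas 4 and 5), and analyze cycle popping with finite stacks (Lemma 7). Theorem 3 is proved in Appendix B.

**Consequences of mixing.** Call a stochastic matrix $\mathbf P$ *$B$-stable* if
$${\rm sp}(h)\le B\|(\mathbf I-\mathbf P)h\|_\infty\quad\text{for all }h.$$
Its harmonic functions are then constant, so it has one recurrent class and a unique stationary distribution $\nu$. For each $f$ with entries in $[0,1]$, the Poisson equation $(\mathbf I-\mathbf P)h=f-\langle\nu,f\rangle\mathbf 1$ has a solution, and ${\rm sp}(h)\le B$.

**Lemma 1.** *Under Assumption 1, $\mathbf P^\pi$ is $8t$-stable for every $\pi$.*

*Proof.* Let $\eta=\|(\mathbf I-\mathbf P^\pi)h\|_\infty$, and shift $h$ so that $\max h=-\min h=d$. We may assume $d>0$. Let $\sigma(s)$ maximize $\langle\mathbf p_{s,a},h\rangle$ when $h(s)>0$, and minimize it otherwise. The positive and negative parts of $h$ then satisfy $\mathbf P^\sigma h_\pm\ge h_\pm-\eta\mathbf 1$.

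Iterate this $t$ times. Under $\sigma$, the probability that $h(X_t)>0$ is at least $1-t\eta/d$ from a maximizer of $h$, and at most $t\eta/d$ from a minimizer. By Assumption 1 these probabilities differ by at most $1/2$. Hence $d\le4t\eta$. ∎

**Lemma 2.** *Let $\mathbf P$ be $B$-stable.*

*(a) If $\nu(x)>0$, then for every $s$,*
$$\nu(x)\,\mathbb E_sT_x\le B\quad\text{and}\quad \mathbb E_sN_s(T_x)\le B\big(1+\nu(s)/\nu(x)\big).$$

*(b) Let $\mathbf A_m=\frac1m\sum_{k<m}\mathbf P^k$ and $\mathbf R_\kappa=\kappa\sum_{k\ge0}(1-\kappa)^k\mathbf P^k$. Then for every $f$,*
$${\rm sp}(\mathbf A_mf)\le (B/m)\,{\rm sp}(f)\quad\text{and}\quad{\rm sp}(\mathbf R_\kappa f)\le B\kappa\,{\rm sp}(f).$$

*Proof.* (a) Solve $(\mathbf I-\mathbf P)h=\mathbf e_y-\nu(y)\mathbf 1$. Optional stopping gives
$$\mathbb E_sN_y(T_x)-\nu(y)\mathbb E_sT_x=h(s)-h(x)\in[-B,B].$$
Take $y=x$ for the first bound and then $y=s$ for the second.

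(b) We have $(\mathbf I-\mathbf P)\mathbf A_mf=(f-\mathbf P^mf)/m$ and $(\mathbf I-\mathbf P)\mathbf R_\kappa f=\kappa(f-\mathbf P\mathbf R_\kappa f)$. Both differences have sup norm at most ${\rm sp}(f)$. ∎

The next lemma controls visit counts without a union bound over states. Its proof is in Appendix A.

**Lemma 3.** *Let $\mathbf P$ be $B$-stable, let $\delta\in(0,1)$, and let $b\ge2B\log(2/\delta)$ be an integer. For any initial distribution:*

*(a) For each fixed $s$, with probability at least $1-\delta$, we have $N_s(k)>(k\nu(s)-b)/2$ for all $k$.*

*(b) For each integer $k_0\ge1$, with probability at least $1-\delta k_0/b$, we have $N_s(k)\le2k\nu(s)+3b$ for all $s$ and all $k\le k_0$.*

**Splitting by spanning trees.** An *arc* out of $s$ is a pair $(a,s')$. It has weight $\pi(a|s)\mathbf p_{s,a}(s')$, so one query produces a random arc. A *tree rooted at $x$* assigns an arc to each $s\ne x$ so that following arcs always leads to $x$. The weight $w$ of a tree or path is the product of its arc weights.

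Let $Z_x^\pi$ be the total weight of trees rooted at $x$, and let $Z^\pi=\sum_xZ_x^\pi$. The Markov chain tree theorem (see [AT89]) states that for a chain with one recurrent class, $Z^\pi>0$ and $\nu^\pi(x)=Z_x^\pi/Z^\pi$.

The *tree distribution* picks a tree $F$, with any root, with probability $w(F)/Z^\pi$. The policy *read from* $F$ plays the action on the arc out of each state. At the root it plays an action drawn once, independently, from $\pi$.

**Lemma 4.** *Suppose every policy has one recurrent class. The policy read from the tree distribution is an exact splitting of $\pi$. Its law is*
$$\mathsf Q^\pi(\sigma)=\frac{Z^\sigma}{Z^\pi}\prod_s\pi(\sigma(s)|s).\tag{1}$$

*Proof.* Let $Y$ be the root. Summing over the endpoints of the arcs, the probability that $Y=x$ and the policy is $\sigma$ equals $(Z_x^\sigma/Z^\pi)\prod_s\pi(\sigma(s)|s)$. This gives (1). It also shows that $Y$ has law $\nu^\sigma$ given $\sigma$, so $(Y,\sigma(Y))$ has law $\mathbb E\mu^\sigma$.

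On the other hand, $Y$ has law $\nu^\pi$, and $\sigma(Y)$ is drawn from $\pi(\cdot|Y)$. So the same pair has law $\mu^\pi$. ∎

**Moving the root.** An *open excursion* from $x$ is a finite, possibly empty, path of arcs that starts at $x$ and does not return to it. If $x$ is recurrent, these paths have total weight $\mathbb E_xT_x^+=1/\nu^\pi(x)$. Therefore
$$\lambda(\omega)=\nu^\pi(x)\,w(\omega)$$
is a probability distribution. For a two-sided stationary walk, it is the law of the path from the last visit to $x$ at a time $\le0$ until time $0$.

To *move the root* of a tree along an arc out of the root, add that arc and then delete the arc out of its endpoint. Write $F\circ\omega$ for the tree obtained by doing this along each arc of $\omega$ in turn.

**Lemma 5.** *Suppose $\mathbf P^\pi$ has one recurrent class, containing $x$. Let $F$ be a tree rooted at $x$ with law $w(F)/Z^\pi_x$, and let $\omega\sim\lambda$ be independent of $F$. Then $F\circ\omega$ has the tree distribution.*

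*Proof.* Moving the root along random arcs defines a Markov chain on trees, for which $w$ is invariant [AT89]. To see this, take a tree $F'$ with root $y$ and an arc $e'$ out of $y$. Adding $e'$ creates one cycle. Delete the arc $e$ of this cycle that enters $y$, and call the result $F$. This is a bijection between arcs $e'$ and moves $(F,e)$ that lead to $F'$, and $w(F)w(e)=w(F')w(e')$. Summing over $e'$ proves invariance.

Now consider the two-sided stationary tree chain. Its root is a stationary walk, so almost surely there is a last time $\le0$ at which the root is $x$. The probability that the tree at that time is $F$ and the subsequent path is $\omega$ equals
$$\frac{w(F)}{Z^\pi}\,w(\omega)=\frac{w(F)}{Z_x^\pi}\,\lambda(\omega).$$
The tree at time $0$ is $F\circ\omega$. ∎

**Cycle popping with finite stacks.** Fix a root $x$ and give every other state a stack of arcs. Whenever some top arcs form a cycle, possibly a self-loop, we may *pop* it by removing those arcs.

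**Lemma 6** (Wilson [W96]; see also [PW98]).

*(a) For fixed stacks, if one sequence of pops ends with no cycle on top, then every maximal sequence does, and all of them remove the same arcs.*

*(b) Suppose the stacks are infinite and consist of independent random arcs, and $x$ is reachable from every state. Then popping ends almost surely, and the top arcs form a tree with law $w(F)/Z_x^\pi$. For any $s\neq x$, one may begin by following the stacks from $s$ to $x$, popping cycles as they close. This traces a walk of the chain, whose loop erasure is the path from $s$ in the final tree. In particular, the number of arcs ever exposed at $s$ equals this walk's $N_s(T_x)$.*

In *popping with $n$ arcs*, each stack holds $n$ independent random arcs followed by a dummy arc $(a,x)$ with $a\sim\pi(\cdot|s)$. Dummy arcs lie on no cycle, so the process ends with a tree $F$ rooted at $x$. Let $U$ be the set of states whose dummy arc is exposed. Let $\mathcal M_U$ be the MDP in which all actions at states of $U$ are redirected to $x$. Finally, let
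$$q_U=\mathbb P_x(T_U<T_x^+),$$
computed for the fixed set $U$ in the chain before redirection.

**Lemma 7.** *(a) Given $U$, the law of $F$ is proportional to weight among the trees of $\mathcal M_U$ rooted at $x$.*

*(b) Suppose the chain is $B$-stable, $\nu(x)\ge\frac18\max_s\nu(s)$, and $n\ge9B$. Then*
$$\mathbb E[Bq_U]\le \frac{e^{-n/(9B)}}{9\nu(x)}.$$

*Proof.* (a) Let $O$ record the list of arcs removed from each stack. It determines $U$. Fix a possible value of $O$ and any tree $F'$ of $\mathcal M_U$ rooted at $x$. Suppose the stacks begin with $O$, followed by $F'$. The sequence of pops that removes $O$ is then legal and leaves no cycle. By Lemma 6(a), the outcome is $(O,F')$.

Conversely, this outcome forces the stacks to begin in that way. Its probability is thus $w(O)$ times the weight of $F'$ in $\mathcal M_U$. Sum over the values of $O$ that give $U$.

(b) For $s\ne x$ let $g_s=\mathbb E_sN_s(T_x)$. Lemma 2(a) gives $g_s\le9B$. Every pop we perform remains legal if the dummy arcs are replaced by infinite random stacks. So if $s\in U$, the process with infinite stacks exposes more than $n$ arcs at $s$. By Lemma 6(b), that number is geometric with mean $g_s$. Hence
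$$\mathbb P(s\in U)\le(1-1/g_s)^n\le e^{-n/g_s}.$$

The expected number of visits to $s$ in an excursion from $x$ is $\mathbb P_x(T_s<T_x^+)\,g_s=\nu(s)/\nu(x)$. Therefore
$$\mathbb Eq_U\le\sum_{s\ne x}\frac{\nu(s)}{\nu(x)}\cdot\frac{e^{-n/g_s}}{g_s}\le\frac{e^{-n/(9B)}}{9B\,\nu(x)},$$
because $g\mapsto e^{-n/g}/g$ is increasing on $(0,n]$. ∎

**The algorithm.** Set
$$\alpha=\epsilon/100,\qquad\delta=\alpha^2,\qquad B=10t,\qquad b=\lceil2B\log(2/\delta)\rceil.$$

We first ensure that some state has stationary mass $\Omega(\epsilon)$. Fix $s_0\in\mathcal S$ and add a state $\bot$ with a single action of reward $0$. This action moves to $s_0$ with probability $1/t$ and otherwise stays. Each original pair now moves to $\bot$ with probability $\alpha/t$, and otherwise moves as before.

Call the new MDP $\mathcal M'$. Let $\mathbf P'$ be the chain of $\pi$ in it, with stationary distribution $\nu'$. A random arc of $\mathcal M'$ costs at most one sample at the same state, and arcs out of $\bot$ are free.

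**Lemma 8.** *$\mathbf P'$ is $B$-stable, and $\nu'(\bot)\ge\alpha/2$.*

*Proof.* Let $\eta=\|(\mathbf I-\mathbf P')h\|_\infty$. The row of $\bot$ gives $|h(\bot)-h(s_0)|\le t\eta$. On $\mathcal S$ we have $|(\mathbf I-\mathbf P^\pi)h|\le\eta+(\alpha/t)\,{\rm sp}(h)$. Lemma 1 then gives ${\rm sp}(h)\le9t\eta+8\alpha\,{\rm sp}(h)$, so ${\rm sp}(h)\le10t\eta$. Balancing the flow into and out of $\bot$ gives $\nu'(\bot)=\alpha/(1+\alpha)$. ∎

The algorithm draws $49b$ random arcs at each state in advance. It divides them into batches of $7b$, $5b$ and $37b$, one for each of the first three steps below. All steps take place in $\mathcal M'$.

1. **Find a root.** Walk from $s_0$. Let $K$ be the first $k$ for which some state has $N_s(k)=7b$, and let $x$ be that state.
2. **Pop cycles.** Run popping with $5b$ arcs and root $x$. This gives $F$ and $U$.
3. **Draw an open excursion.** Let $J$ be a sum of $\lceil\log_2(1/\delta)\rceil$ independent uniform elements of $\{0,\dots,2B-1\}$. Walk from $s_0$ for $J+K$ steps. Let $\omega$ be the part after the last visit to $x$ during times $J,\dots,J+K$. If there is no such visit, or the batch runs out, let $\omega$ be empty.
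4. **Output** the policy $\sigma$ read from $F\circ\omega$, restricted to $\mathcal S$.

*Proof of Theorem 1.* The number of samples per state is $49b=O(t\log(1/\epsilon))$. Fix any reward vector. Let $p=\max_s\nu'(s)$, so that $p\ge\alpha/2$.

*The root is heavy.* Apply Lemma 3(a) to a state of mass $p$, and Lemma 3(b) with $k_0=\lfloor15b/p\rfloor$. Both conclusions hold except with probability $\delta+15\delta/p\le32\delta/\alpha$. The first gives $7b>(Kp-b)/2$, so $K\le k_0$. The second then gives $7b\le2K\nu'(x)+3b$. Thus
$$Kp\le15b,\qquad K\nu'(x)\ge2b,\qquad\nu'(x)\ge p/8\ge\alpha/16.\tag{2}$$
Condition from now on on values of $x$ and $K$ satisfying (2). Since $5b\ge9B\log(2/\delta)$, Lemma 7(b) gives
$$\mathbb E[Bq_U]\le2\delta/\alpha.\tag{3}$$

*The excursion has nearly the right law.* Let $\lambda'$ be the law of open excursions from $x$ in $\mathcal M'$. Consider the walk of Step 3 with an unlimited supply of arcs. There are three sources of error.

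- By Lemma 2(b), the law of $X_J$ is within distance $\delta$ of $\nu'$.
- By (2) and Lemma 3(a), a stationary walk misses $x$ for $K$ steps with probability at most $\delta$.
- Since $J\le2b$, Lemma 3(b) shows that each state needs at most $2(2b+K)p+3b\le37b$ arcs, except with probability $\delta(2+15/p)\le34\delta/\alpha$.

Hence the law of $\omega$ is within distance $36\delta/\alpha$ of $\lambda'$. Moreover, $\omega$ is independent of $(F,U)$.

Now also condition on $U$. Let $\mathcal M_U$ be obtained from $\mathcal M'$ by redirection, and mark its quantities with the subscript $U$. In $\mathcal M_U$ the state $\bot$ is reachable from every state under every policy, so every policy has one recurrent class.

Redirection can only shorten an excursion from $x$. So $x$ remains recurrent under $\pi$, and $\nu_U^\pi(x)\ge\nu'(x)$. It follows that $\lambda_U(\omega)\ge\lambda'(\omega)$ for every $\omega$ that avoids $U$. By the strong Markov property and Lemma 2(a),
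$$d_{\rm TV}(\lambda',\lambda_U)\le\lambda'(\omega\text{ meets }U)=\nu'(x)\,\mathbb E_x(T_x^+-T_U)_+\le Bq_U.$$
Combine this with Lemmas 7(a), 5 and 4. Given $U$, the law of $\sigma$ is within distance
$$36\delta/\alpha+Bq_U\tag{4}$$
of the law of an exact splitting $\tilde\sigma$ of $\pi$ in $\mathcal M_U$.

*The modification has little effect.* For any policy $\rho$, solve $(\mathbf I-\mathbf P^\rho)h=\mathbf r^\rho-V^\rho\mathbf 1$ in the original MDP. Lemma 1 gives ${\rm sp}(h)\le8t$. Extend $h$ by $h(\bot)=h(s_0)$, and define
$$\xi=\mathbf r^\rho-V^\rho\mathbf 1-(\mathbf I-\mathbf P_U^\rho)h.$$
Then $|\xi|\le8\alpha$ on $\mathcal S\setminus U$ and $|\xi|\le1+8t\le B$ on $U$. If $\bot\notin U$, then $|\xi(\bot)|\le1$. Since $V_U^\rho-V^\rho=\langle\nu_U^\rho,\xi\rangle$, we get
$$|V_U^\rho-V^\rho|\le8\alpha+\nu_U^\rho(\bot)+B\,\nu_U^\rho(U).\tag{5}$$

The right side of (5) is affine in the occupancy measure of $\rho$ in $\mathcal M_U$. Its expectation at $\rho=\tilde\sigma$ therefore equals its value at $\rho=\pi$, which we now bound.

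An excursion from $x$ in $\mathcal M_U$ visits $U$ at most once, so $\nu_U^\pi(U)=\nu_U^\pi(x)q_U\le q_U$. The flow out of $\bot$ is at least $\nu_U^\pi(\bot)/t$, and the flow into it is at most $\alpha/t+\nu_U^\pi(U)$. Hence $\nu_U^\pi(\bot)\le\alpha+tq_U$, and the right side of (5) at $\pi$ is at most $9\alpha+2Bq_U$.

Apply (5) to both $\tilde\sigma$ and $\pi$, and use $\mathbb EV_U^{\tilde\sigma}=V_U^\pi$. This gives $|\mathbb EV^{\tilde\sigma}-V^\pi|\le18\alpha+4Bq_U$. Finally add (4), average over $U$ using (3), and add the probability that (2) fails:
$$|\mathbb EV^\sigma-V^\pi|\le18\alpha+(36+10+32)\frac\delta\alpha=96\alpha\le\epsilon.\qquad∎$$

**Remark 1 (Fixed counts for each pair).** In [JS21] the number of queries is fixed for each pair, rather than each state. To meet this requirement, let $n=49b$ and query $(s,a)$ exactly $\lceil6n\pi(a|s)+\log_2(\mathrm{A_{tot}}/\epsilon)\rceil$ times. By a Chernoff bound, these answers supply all the arcs except with probability $\epsilon$. This gives a $2\epsilon$-splitting from $O(|\mathcal S|t_{\rm mix}\log(1/\epsilon)+\mathrm{A_{tot}}\log(\mathrm{A_{tot}}/\epsilon))$ samples.

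## 3 Lower Bound

This section proves Theorems 2 and 4, using one family of instances for each. Put $\tau=t/2\ge2$ and $\gamma=1-1/\tau$.

**Instances for Theorem 2.** Fix a state $y\ne s$ and a parameter $z\in[0,1]$. At $s$, action $a_0$ always stays. Action $a_1$ moves to $y$ with probability $z/\tau$ and otherwise stays. At every other state, both actions move to $s$ with probability $1/\tau$ and otherwise stay.

**Instances for Theorem 4.** There are a hub $o$, a safe state, a pit, and $W=\lfloor(|\mathcal S|-3)/L\rfloor\ge|\mathcal S|/(4L)$ ladders with $L$ rungs each. Any remaining states move to $o$. Each rung has $m=16L$ actions, one of which is *special*. Put $\beta=mL/\tau\le1$.

Every pair restarts at $o$ with probability $1/\tau$. Otherwise it follows the kernel $\mathbf P_0$ given by these rules.

- The hub moves to the first rung of a uniformly random ladder.
- The safe state and the pit are absorbing.
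- An ordinary action advances one rung with probability $L/\tau$ and otherwise stays. Advancing from the last rung leads to the pit.
- A special action moves to the safe state with probability $\beta$, and otherwise acts as an ordinary action.

The reward is $1-2^L\epsilon\ge0$ in the pit and $1$ elsewhere. In both families, the input policy $\pi$ is uniform.

### 3.1 Stationary Distribution and Mixing Time

**Lemma 9.** *Both families satisfy Assumption 1. Moreover:*

*(a) In the first family, $\mu^\pi(s,a_0)=1/(2+z)$, and $\mu^\sigma(s,a_0)=\mathbf 1\{\sigma(s)=a_0\}$ for deterministic $\sigma$.*

*(b) In the second family, $\pi$ is $\epsilon$-optimal. Every $C\epsilon$-optimal deterministic policy plays the special action on at least $W/2$ rungs.*

*Proof.* In each family there is a state that every pair enters with probability at least $1/\tau$. Each step therefore contracts $\ell_1$ distances between distributions by a factor $\gamma$, and $2\gamma^t\le2e^{-2}<1/2$.

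(a) Under $\pi$, the stationary distribution is supported on $\{s,y\}$ and satisfies $\nu^\pi(s)z/2=\nu^\pi(y)$. Thus $\nu^\pi(s)=2/(2+z)$. If $\sigma(s)=a_0$, the chain is absorbed at $s$.

(b) For any policy $\rho$, we have $\nu^\rho=(1-\gamma)\sum_k\gamma^k(\mathbf P_0^\rho)^k(o,\cdot)$. So $\nu^\rho({\rm pit})=\mathbb E\gamma^T$, where $T$ is the hitting time of the pit from $o$ under $\mathbf P_0^\rho$.

Under $\pi$, a step of $\mathbf P_0$ at a rung reaches safety with probability $\beta/m=L/\tau$, and advances with at most that probability. Thus $\nu^\pi({\rm pit})\le2^{-L}$ and $1\ge V^\star\ge V^\pi\ge1-\epsilon$.

Suppose $\sigma$ plays fewer than $W/2$ special actions. Then at least half of the ladders contain none of them. Conditionally on entering such a ladder, $\mathbb ET=1+\tau$, and Jensen's inequality gives $\mathbb E\gamma^T\ge\gamma^{1+\tau}\ge1/8$. Hence
$$V^\star-V^\sigma\ge(2^L/16-1)\epsilon\ge(2C-1)\epsilon>C\epsilon.\qquad∎$$

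### 3.2 Lower Bound Proofs

*Proof of Theorem 2.* Let $f(z)$ be the probability that the output has $\sigma(s)=a_0$. Only the answers at $(s,a_1)$ depend on $z$. Drawing $n$ of them in advance, we can write
$$f(z)=\sum_{u\in\{0,1\}^n}c_u\,(z/\tau)^{|u|}(1-z/\tau)^{n-|u|},\qquad c_u\in[0,1].$$
For complex $z$, this polynomial satisfies $|f(z)|\le(1+2|z|/\tau)^n$.

Let $g(z)=(2+z)f(z)-1$. By Lemma 9(a), $|g|\le3\epsilon$ on $[0,1]$. Also $g(-2)=-1$, and $|g|\le M:=43e^{80n/\tau}$ on the circle $|z|=40$.

Let $g_d$ be the Taylor polynomial of $g$ at $0$ of degree $d$. Cauchy's estimates give $|g-g_d|\le M20^{-d}$ for $|z|\le2$. By the extremal property of Chebyshev polynomials,
$$|g_d(-2)|\le(5+\sqrt{24})^d\max_{[0,1]}|g_d|\le10^d\max_{[0,1]}|g_d|.$$
Therefore
$$1\le10^d\big(3\epsilon+M20^{-d}\big)+M20^{-d}\le3\cdot10^d\epsilon+2M2^{-d}.$$
Take $d=\lfloor\log_{10}(1/(6\epsilon))\rfloor$. Then $M\ge2^d/4$, that is, $80n/\tau\ge d\log2-\log172$. For small enough $\epsilon_0$ this is the claimed bound. ∎

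*Proof of Theorem 4.* Choose the special actions independently and uniformly. Let $Q$ be the expected number of queries, which we may assume finite. By Lemma 9(b), the output is special on at least $W/3$ rungs in expectation.

Call a rung *unresolved* while it has received at most $m/(2\beta)$ queries and none of them has returned the safe state. For each possible non-safe answer, its likelihood under a special action is between $1-\beta$ and $1$ times its likelihood under an ordinary action.

The likelihood of a transcript factors over rungs. So at an unresolved rung where action $a$ has received $n_a$ queries, the posterior of the special action is proportional to weights in $[(1-\beta)^{n_a},1]$. These weights sum to at least $m-\beta\sum_an_a\ge m/2$. Each action thus has posterior probability at most $2/m$.

Every rung on which the output is special falls into one of three classes.

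- It received more than $m/(2\beta)$ queries. The expected number of such rungs is at most $2\beta Q/m$.
- A query made while it was unresolved returned the safe state. Each such query does so with conditional probability at most $2\beta/m$, so the expected number is at most $2\beta Q/m$.
- It is unresolved at the end and was guessed correctly. The expected number is at most $2WL/m=W/8$.

Since $\beta/m=L/\tau$, we get $W/3\le4LQ/\tau+W/8$. Hence $Q\ge W\tau/(20L)\ge|\mathcal S|t/(160L^2)$, and some instance attains at least this average. ∎

## 4 Discussion

We have determined the cost of derandomizing a policy in a mixing AMDP up to constant factors, both for a fixed budget at each state and for an expected total budget. Two questions remain.

**Weakening the mixing assumption.** The upper bounds use Assumption 1 only through Lemma 1. They therefore also apply to periodic unichain MDPs, with a uniform stability constant in place of $t_{\rm mix}$. Can Theorem 1 be proved using only the stability constant of the input policy? Other policies' stability enters its proof only in (5).

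**Splitting from one trajectory.** Our algorithms query states of their choice. It would be useful to know how long a single trajectory of $\pi$ must be to yield an $\epsilon$-splitting.

# Supplementary material

## A Omitted Proof for the Upper Bound

*Proof of Lemma 3.* Fix $s$. Solve $(\mathbf I-\mathbf P)h=\mathbf e_s-\nu(s)\mathbf 1$ with $0\le h\le B$, and let $\theta=1/(2B)$. For either choice of $\phi=1\pm\theta h$, the process
$$M_k=\frac{\phi(X_k)}{\phi(X_0)}\prod_{j<k}\frac{\phi(X_j)}{(\mathbf P\phi)(X_j)}$$
is a positive martingale with mean one. Its first factor is at least $1/2$, and
$$\log\frac\phi{\mathbf P\phi}\ge1-\frac{\mathbf P\phi}\phi=\pm\theta\,\frac{\mathbf e_s-\nu(s)}\phi.$$
By Ville's maximal inequality, $M_k<1/\delta$ for all $k$ with probability at least $1-\delta$.

With the minus sign, $\phi\in[1/2,1]$, so $M_k\ge\frac12\exp\big(\theta(k\nu(s)-2N_s(k))\big)$. This proves (a).

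With the plus sign, $\phi\in[1,3/2]$, so $M_k\ge\frac12\exp\big(\theta(N_s(k)/2-k\nu(s))\big)$. Thus, with probability at least $1-\delta$,
$$N_s(k)<2k\nu(s)+2b\quad\text{for all }k.\tag{6}$$

Call a time $j$ *bad* if, for some $k$, the state $X_j$ is visited at least $2k\nu(X_j)+2b$ times during $j,\dots,j+k-1$. By (6) and the Markov property, each time is bad with probability at most $\delta$.

If the conclusion of (b) fails at a state $s$, then the first $b$ visits to $s$ all occur at bad times before $k_0$. By Markov's inequality, there are at least $b$ bad times before $k_0$ with probability at most $\delta k_0/b$. ∎

## B Extension of the Upper Bound to Dynamic Samples

Here we work in the original MDP, with $\mathbf P=\mathbf P^\pi$, $\nu=\nu^\pi$ and $B=8t$.

*Proof of Theorem 3(a).* Let $\kappa=1/(2B|\mathcal S|)$. Add a sink, and redirect each sampled arc to it independently with probability $\kappa$. Run cycle popping with the sink as root, drawing arcs as they are exposed. If exactly one arc of the final tree enters the sink, delete that arc and output the policy read from the remaining tree. Otherwise start again.

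A tree $F$ on $\mathcal S$ is produced with probability proportional to $\kappa(1-\kappa)^{|\mathcal S|-1}w(F)$. So the accepted tree has the tree distribution, and the output is exact by Lemma 4.

By Lemma 6(b), one round exposes $\mathbf R_\kappa(s,s)/\kappa$ arcs at $s$ in expectation. The final arc at $s$ enters the sink exactly when the walk from $s$ takes its last step from $s$, which has probability $\mathbf R_\kappa(s,s)$.

Since $\nu(s)$ is an average of the entries of $\mathbf R_\kappa\mathbf e_s$, Lemma 2(b) gives $\mathbf R_\kappa(s,s)\le\nu(s)+B\kappa$. Hence $\sum_s\mathbf R_\kappa(s,s)\le3/2$. A round therefore costs at most $3B|\mathcal S|$ samples in expectation. At least one arc always enters the sink, so a round succeeds with probability at least $1/2$. By Wald's identity, the total expected cost is at most $6B|\mathcal S|=48|\mathcal S|t$. ∎

For part (b) we use the following *last-action rule* at a state $s$. Let $\kappa=1/(2B)$ and $\ell\ge2$. Let $J$ be a sum of $\ell$ independent variables, each equal to $k\ge0$ with probability $\kappa(1-\kappa)^k$. Follow $\pi$ from $s$ for $J$ steps, and draw an action at the final state as well. Return the last action drawn at $s$. The expected cost is at most $2B\ell$.

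**Lemma 10.** *The law of the returned action is within total variation distance $2^{1-\ell}$ of the law of $\sigma(s)$ under $\mathsf Q^\pi$.*

*Proof.* Write $\pi_a=\pi(a|s)$, and treat $\mathbf p_a=\mathbf p_{s,a}$ and $\bar{\mathbf p}=\sum_a\pi_a\mathbf p_a$ as row vectors. Solve $(\mathbf I-\mathbf P)h=\mathbf e_s-\nu(s)\mathbf 1$.

*The target law.* Let $\rho$ agree with $\pi$ except that it plays $a$ at $s$. By (1), $\mathsf Q^\pi(\sigma(s)=a)=\pi_aZ^\rho/Z^\pi$. Multiplying the Poisson equation by $\nu^\rho$ gives
$$\nu(s)=\nu^\rho(s)\big(1+(\bar{\mathbf p}-\mathbf p_a)h\big).$$
Trees rooted at $s$ use no arc out of $s$, so $Z_s^\rho=Z_s^\pi$. If this weight is positive, then $Z^\rho/Z^\pi=\nu(s)/\nu^\rho(s)$, and
$$\mathsf Q^\pi(\sigma(s)=a)=\pi_a\big(1+(\bar{\mathbf p}-\mathbf p_a)h\big).\tag{7}$$
In general, mix every transition distribution with a vanishing amount of the uniform distribution. Both sides of (7) are continuous under this perturbation because $\mathbf P$ has one recurrent class. So (7) always holds.

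*The returned law.* Condition on $J=k$. Let $T^{(a)}$ be the return time to $s$ when the first action is $a$. Decomposing by the last visit to $s$, the probability of returning $a$ is
$$\pi_a\sum_{j\le k}\mathbf P^j(s,s)\,\mathbb P(T^{(a)}>k-j).$$
Conditioning on the first step and on the first return, respectively, gives
$$\sum_{j\le k}\mathbf P^j(s,s)=1+\sum_{j<k}\bar{\mathbf p}\mathbf P^j\mathbf e_s,\qquad\sum_{j\le k}\mathbf P^j(s,s)\,\mathbb P(T^{(a)}\le k-j)=\sum_{j<k}\mathbf p_a\mathbf P^j\mathbf e_s.$$
Subtracting and telescoping with the Poisson equation, the probability equals $\pi_a\big(1+(\bar{\mathbf p}-\mathbf p_a)(h-\mathbf P^kh)\big)$.

Write $\mathbf R=\mathbf R_\kappa$ and $g=\mathbb E\mathbf P^Jh=\mathbf R^\ell h$. Comparing with (7), the total variation distance is
$$\tfrac12\sum_a\pi_a|(\bar{\mathbf p}-\mathbf p_a)g|\le\sum_y\bar{\mathbf p}(y)\,|g(y)-g(s)|.\tag{8}$$

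*Bounding the error.* Let $u_y=\mathbb E_y(1-\kappa)^{T_s}=\mathbf R(y,s)/\mathbf R(s,s)\in[0,1]$. The strong Markov property gives $\mathbf R(y,\cdot)\ge u_y\mathbf R(s,\cdot)$. Together with Lemma 2(b), this yields
$$|g(y)-g(s)|\le(1-u_y)\,{\rm sp}(\mathbf R^{\ell-1}h)\le(1-u_y)\,2^{2-\ell}\,{\rm sp}(\mathbf Rh).$$

The entries of $\mathbf R\mathbf e_s$, and their average $\nu(s)$, lie in $[0,\mathbf R(s,s)]$. Since $(\mathbf I-\mathbf P)\mathbf Rh=\mathbf R\mathbf e_s-\nu(s)\mathbf 1$, stability gives ${\rm sp}(\mathbf Rh)\le B\,\mathbf R(s,s)$.

Finally, $\mathbf R(s,s)\le\kappa+\bar{\mathbf p}\mathbf R\mathbf e_s$, so $\sum_y\bar{\mathbf p}(y)(1-u_y)\le\kappa/\mathbf R(s,s)$. Therefore (8) is at most $2^{2-\ell}B\kappa=2^{1-\ell}$. ∎

*Proof of Theorem 3(b).* Maintain a current policy, initially $\pi$. When the $i$-th distinct state $s$ is requested, run the last-action rule for the current policy with $\ell=\lceil\log_2(4i^2/\epsilon)\rceil$. Fix the returned action at $s$ permanently, and answer repeated requests from memory.

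Lemma 1 holds for every current policy, so Lemma 10 applies at each request. By (1), conditioning $\mathsf Q^\pi$ on the answers so far gives $\mathsf Q^\rho$, where $\rho$ is the current policy. We can thus couple the answers, one at a time, with those of $\sigma\sim\mathsf Q^\pi$. The coupling fails with probability at most $\sum_i\epsilon/(2i^2)\le\epsilon$, and $\sigma$ is an exact splitting by Lemma 4. ∎
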